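# Optimal Convergence Rates of Semi-Cyclic Stochastic Convex Optimization on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-cyclic learning, $M$ heterogeneous data sources become available one after another, each for $K$ stochastic subgradient queries, over $R$ rounds. For Lipschitz convex objectives, Eichner et al. (2019) showed that a fixed order forces an error of order $1/R$ on any single model, and the optimal rate was left undetermined. We prove that it is $\Theta(1/R+1/\sqrt{MKR})$. If the order is reshuffled every round and $R\gtrsim\log M$, the optimal rate is $1/(\sqrt M R)+1/\sqrt{MKR}$ up to a factor $\log M$. Parallel methods cannot beat $1/R+1/\sqrt{KR}$. As a special case, a deterministic cyclic method minimizes an average of $M$ Lipschitz convex functions with an optimal $O(M/\varepsilon+1/\varepsilon^2)$ subgradients, in place of the classical $O(M/\varepsilon^2)$.

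## 1 Introduction

Stochastic gradient descent (SGD) is optimal for Lipschitz convex learning when its samples are independent and identically distributed. Many data streams arrive instead in heterogeneous blocks. Federated clients become available by time zone, and large datasets are read one shard at a time. Eichner et al. (2019) called this access pattern *semi-cyclic*.

The blocks, which we call clients, can arrive in two ways: (i) in a *fixed order*, as in a daily cycle; and (ii) in a *shuffled order*, drawn uniformly and independently in every round. This paper determines how accurately one model can be learned in each case, with no smoothness assumption and no dependence on the dimension.

Our starting point is the analysis of sequential federated learning (SFL) by Li and Lyu (2023). They hand the model from client to client, so that a round is a single run of $MK$ steps, and they control its drift by sampling without replacement. For smooth objectives, this gains powers of $M$ over parallel training. We combine these two ideas with a multiplier for each client.

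**Setup.** Let $M\ge2$ and let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. The problem is

$$\min_{x\in\mathcal X}\ F(x):=\frac1M\sum_{m=1}^M F_m(x).$$

Each of $R$ rounds visits every client once. During a visit, the learner knows the client's identity and makes up to $K$ stochastic subgradient queries in $\mathcal X$. A *sequential* method may use all earlier answers. A *parallel* method may use only the current client's answers and those of earlier rounds.

Both of our algorithms run in stages $q=1,\dots,Q$. Stage $q$ produces points $p_1^{(q)},\dots,p_M^{(q)}\in\mathcal X$ with mean $\bar p^{(q)}$. Given $\lambda>0$, the multipliers and the output are

$$y_m^{(0)}=0,\qquad y_m^{(q)}=y_m^{(q-1)}+\lambda\big(p_m^{(q)}-\bar p^{(q)}\big),\qquad \hat x=\frac1Q\sum_{q=1}^Q\bar p^{(q)}.\tag{1}$$

Below, $\Pi$ is the projection onto $\mathcal X$ and $x^{(0)}\in\mathcal X$ is the initial point.

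**Update rule for an arbitrary order (Algorithm 1).** A stage is one round, so $Q=R$. The running point $x$ is never reset.

> **Algorithm 1.** Set $x=\bar p^{(0)}=x^{(0)}$ and $g=0$. For $q=1,\dots,R$:
>
> 1. For each client $m$ **in sequence**, repeat $K$ times: set
> $$x\leftarrow\Pi\left(\frac{x-\eta\,(g+y_m^{(q-1)})+\eta\lambda\,\bar p^{(q-1)}}{1+\eta\lambda}\right),$$
> then replace $g$ by a stochastic subgradient of $F_m$ at $x$.
> 2. Let $p_m^{(q)}$ be the mean of the $K$ query points of client $m$, and apply (1).

**Update rule for a shuffled order (Algorithm 2).** This algorithm uses two subroutines, in which $y_m$ is the current multiplier.

$\mathrm{Local}(m,z,t)$ takes one visit. Let $W_k=k(k+1)/2$. For $k=1,\dots,K$, it obtains a stochastic subgradient $g_k$ of $F_m$ at

$$x_k=\Pi\Big(z-ty_m-\frac t{W_k}\sum_{j<k}jg_j\Big).$$

It returns $p=\sum_k kx_k/W_K$ and $e=(z-x^+)/t$, where $x^+=\Pi(z-ty_m-t\hat g)$ and $\hat g=\sum_k kg_k/W_K$.

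$\mathrm{Pass}(a,\gamma,t)$ takes one round, with order $\pi$, and uses its first $n=\lceil M/2\rceil$ visits. It sets $z_1=a$ and $z_{s+1}=z_s-\gamma e_s$, where $e_s$ is the second output of $\mathrm{Local}(\pi_s,z_s,t)$. It returns $\bar z=\frac1n\sum_{s\le n}z_s$ and $z_{n+1}$.

> **Algorithm 2.** Set $a=x^{(0)}$ and
> $$\ell=\lceil\log_2M\rceil+1,\quad Q=\lfloor R/\ell\rfloor,\quad \gamma_j=\frac{2^{-j}}{200\lambda},\quad t_j=\frac{1-\frac45 2^{-j}}{\lambda}.$$
> For $q=1,\dots,Q$:
>
> 1. Set $(\bar z_0,a)\leftarrow\mathrm{Pass}(a,\gamma_0,t_0)$.
> 2. For $j=1,\dots,\ell-2$, let $\bar z_j$ be the first output of $\mathrm{Pass}(\bar z_{j-1},\gamma_j,t_j)$.
> 3. In one more round, let $p_m^{(q)}$ be the first output of $\mathrm{Local}(m,\bar z_{\ell-2},1/\lambda)$ for every $m$. Apply (1).

## 2 Contributions

**Brief literature review.** Besides their $\Omega(1/R)$ lower bound, Eichner et al. (2019) obtained the rate $1/\sqrt{MKR}$ by returning a separate model for each client. For a single model, the best dimension-free bound we know is $1/R+1/\sqrt{KR}$. It follows by simulating parallel primal-dual methods (Lan et al., 2020; see also Scaman et al., 2018). Randomized smoothing gains a factor $\sqrt M$ in the second term, but its bound grows with the dimension (Duchi et al., 2012).

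For $K=1$, the incremental subgradient method has rate $1/\sqrt R$ (Nedić and Bertsekas, 2001). Reshuffling improves this to $1/(M^{1/4}\sqrt R)$ (Koren et al., 2022; Liu and Zhou, 2025). Woodworth and Srebro (2016) determined the complexity of Lipschitz finite sums when exact proximal steps are available. The analyses of SFL (Li and Lyu, 2023) and of block shuffling (Xu et al., 2022) require smoothness.

Several of our tools are borrowed. Update (1) is that of consensus ADMM (Boyd et al., 2011), and related corrections appear in FedDyn (Acar et al., 2021). Local is dual averaging (Nesterov, 2009). The halving of $\gamma_j$ follows the localization technique of Feldman et al. (2020), and the restarts follow Hazan and Kale (2014). Our lower bounds adapt constructions of Nemirovski (1994), Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The new results are the upper bounds.

**Challenges.** Two obstacles separate this problem from earlier work.

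- *No accurate local solutions (vs. ADMM).* Solving each client's subproblem separately is a parallel method, so it cannot beat $1/\sqrt{KR}$. Algorithm 1 solves no subproblem. It charges all $MKR$ steps to one regret bound.
- *No smoothness (vs. SFL).* In a shuffled round, the iterate depends on which clients have been visited, and it may fit those clients badly (Koren et al., 2022). We show that the *expected* iterate is good, and we measure drift from it. Further passes with smaller steps then remove the drift.

**Contributions.**

- We determine the minimax rate for a fixed order up to an absolute constant, including its dependence on heterogeneity (Section 3.2).
- We determine the rate for a shuffled order up to a factor $\log M$, whenever $R\ge\lceil\log_2M\rceil+1$ (Section 3.2).
- We separate sequential methods from all parallel methods. With shuffling, the gap is of order at least $\sqrt M/\log M$ (Section 3.3).

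## 3 Convergence theory

**Notations.** Norms are Euclidean. We write $\operatorname{avg}_m$ for $\frac1M\sum_{m=1}^M$ and $\operatorname{Var}(z)$ for $\mathbb E\|z-\mathbb Ez\|^2$. The symbols $O,\Omega,\Theta$ hide only absolute constants.

### 3.1 Assumptions

**Assumption 1.** Each $F_m:\mathbb R^d\to\mathbb R$ is convex, and $F$ has a minimizer $x^*$ on $\mathcal X$ with $\|x^{(0)}-x^*\|\le D$.

**Assumption 2.** Conditionally on the past, a query to client $m$ at $x\in\mathcal X$ returns $g$ with $\mathbb Eg\in\partial F_m(x)$ and $\mathbb E\|g\|^2\le G^2$. The oracle's randomness is independent of the client order.

**Assumption 3.** For each $x\in\mathcal X$ there are $s_m\in\partial F_m(x)$, with mean $\bar s$, such that $\operatorname{avg}_m\|s_m-\bar s\|^2\le\zeta^2$.

Assumption 2 implies Assumption 3 with $\zeta=G$. We therefore take $0<\zeta\le G$ without loss of generality.

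### 3.2 Convergence analysis of sequential methods

**Theorem 1.** *Under Assumptions 1–3, the following bounds hold.*

***Arbitrary order:*** *For all $\eta,\lambda>0$, Algorithm 1 satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{D^2}{2\eta MKR}+\frac{\eta G^2}2+\frac{\lambda D^2}{2R}+\frac{\zeta^2}{2\lambda R}.$$

***Shuffled order:*** *For all $\lambda>0$ and $R\ge\ell$, Algorithm 2 satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{200\lambda D^2}{MQ}+\frac{\zeta^2}{2\lambda Q}+\frac{12\ell G^2}{\lambda K}.$$

In the first bound, $\eta$ never multiplies the heterogeneity. We can therefore use the learning rate that is optimal for i.i.d. data, and let $\lambda$ deal with $\zeta$. To state the tuned bounds, define

$$\rho_{\rm fix}=\frac\zeta R+\frac G{\sqrt{MKR}},\qquad \rho_{\rm shf}=\frac\zeta{\sqrt MR}+\frac G{\sqrt{MKR}},\qquad \rho_{\rm par}=\frac\zeta R+\frac G{\sqrt{KR}}.$$

**Corollary 1.** *With the parameters of Appendix B.3, and with $R\ge\ell$ for Algorithm 2, the expected errors are as follows.*

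***General convex:*** *Algorithm 1 attains $D\rho_{\rm fix}$, and Algorithm 2 attains $140\,\ell D\rho_{\rm shf}$.*

***Strongly convex:*** *If $F$ is $\mu$-strongly convex on $\mathcal X$, their restarted versions attain, respectively,*

$$O\Big(\frac{\rho_{\rm fix}^2}\mu+\frac{G^2}\mu e^{-R}\Big)\qquad\text{and}\qquad O\Big(\frac{\ell^2\rho_{\rm shf}^2}\mu+\frac{G^2}\mu e^{-R/\ell}\Big).$$

Once $R\ge MK\zeta^2/G^2$, Algorithm 1 is within a factor two of the standard bound for i.i.d. SGD, whatever the order.

The case $K=1$ with exact subgradients is nonsmooth finite-sum minimization. Algorithm 1 is then deterministic, and it reaches error $\varepsilon\le GD$ with

$$O\Big(\frac{MGD}\varepsilon+\frac{G^2D^2}{\varepsilon^2}\Big)$$

component subgradients. In high dimension and for $\varepsilon$ below a constant multiple of $GD$, every deterministic method needs $\Omega(MGD/\varepsilon)$ queries, even if it chooses components adaptively (Woodworth and Srebro, 2016). The second term is needed already for identical components. Algorithm 1 is therefore optimal among deterministic subgradient methods. With reshuffling, Algorithm 2 improves the rate $1/(M^{1/4}\sqrt R)$ to $\log M/\sqrt{MR}$.

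### 3.3 Parallel vs. sequential methods on heterogeneous data

**Theorem 2.** *Fix $M\ge2$, $K,R\ge1$, $0<\zeta\le G$ and $D>0$, and let $d$ be sufficiently large. For every randomized method there is an instance satisfying Assumptions 1–3, with exact subgradients, on which the expected error is $\Omega(D\rho)$. Here*

- *$\rho=\rho_{\rm fix}$ for sequential methods with a fixed order;*
- *$\rho=\rho_{\rm shf}$ for sequential methods with a shuffled order;*
- *$\rho=\rho_{\rm par}$ for parallel methods.*

*For $\mu$-strongly convex objectives on a ball of suitable radius, the corresponding bound is $\Omega(\rho^2/\mu)$.*

**Table 1.** General convex rates, with the factor $D$ and constants omitted.

| Access | Source | Rate |
|---|---|---|
| Fixed, $K=1$ | Nedić and Bertsekas (2001) | $G/\sqrt R$ |
| Shuffled, $K=1$ | Koren et al. (2022) | $G/(M^{1/4}\sqrt R)$ |
| Parallel | Lan et al. (2020) | $G/R+G/\sqrt{KR}$ |
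| Parallel, lower bound | Theorem 2 | $\zeta/R+G/\sqrt{KR}$ |
| Fixed, tight | Theorems 1 and 2 | $\zeta/R+G/\sqrt{\boldsymbol MKR}$ |
| Shuffled, tight up to $\log M$ | Theorems 1 and 2 | $\zeta/(\sqrt{\boldsymbol M}R)+G/\sqrt{\boldsymbol MKR}$ |

Table 1 separates two effects. Sequential access divides the second term by $\sqrt M$, and shuffling does the same for the first. The comparison is at equal numbers of rounds and queries, not at equal wall-clock time.

## 4 Conclusion

We have found the minimax rate of semi-cyclic Lipschitz convex optimization for a fixed order, and the rate for a shuffled order up to a factor $\log M$. Three questions remain: (i) whether that factor is necessary, (ii) what shuffling achieves with fewer than $\ell$ rounds, and (iii) whether these rates are possible without storing a vector for each client.

## A Preliminaries

All iterates have finite second moments, by Assumption 2 and the nonexpansiveness of $\Pi$. Update (1) keeps $\sum_m y_m=0$.

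### A.1 Basic identities and inequalities

For a closed proper convex function $f$ and $t>0$, the Moreau envelope is

$$f^t(z)=\min_u\Big\{f(u)+\frac{\|u-z\|^2}{2t}\Big\}.$$

It is convex, $(1/t)$-smooth, at most $f$, and nonincreasing in $t$. It also satisfies $(f^t)^\tau=f^{t+\tau}$. Hence

$$f^{t+\tau}(z)\le f^t(z+b)+\frac{\|b\|^2}{2\tau}\quad\text{for all }b.\tag{2}$$

Taking $b=-\frac\tau2\nabla f^t(z)$ and using smoothness gives

$$f^{t+\tau}(z)\le f^t(z)-\frac\tau4\|\nabla f^t(z)\|^2\quad\text{for }\tau\le t.\tag{3}$$

We also use the variance formula for sampling without replacement (Mishchenko et al., 2020, Lemma 1; Li and Lyu, 2023, Lemma 3). If $\sum_m b_m=0$ and $U$ is a uniformly random subset of $\{1,\dots,M\}$ of size $j$, then

$$\mathbb E\Big\|\frac1j\sum_{m\in U}b_m\Big\|^2=\frac{M-j}{j(M-1)}\operatorname{avg}_m\|b_m\|^2.\tag{4}$$

### A.2 Technical lemmas

Define the augmented Lagrangian of stage $q$ by

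$$\mathcal A_q=\operatorname{avg}_m\Big[F_m(p_m^{(q)})+\langle y_m^{(q-1)},p_m^{(q)}\rangle+\frac\lambda2\|p_m^{(q)}-\bar p^{(q)}\|^2\Big].$$

**Lemma 1.** *For any points $p_m^{(q)}\in\mathcal X$, update (1) gives*

$$F(\hat x)\le\frac1Q\sum_{q=1}^Q\mathcal A_q+\frac{\zeta^2}{2\lambda Q}.$$

*Proof.* Let $Y_q=\operatorname{avg}_m\|y_m^{(q)}\|^2$. Expanding the square in (1) and using $\sum_m y_m^{(q-1)}=0$ gives

$$\mathcal A_q=\operatorname{avg}_mF_m(p_m^{(q)})+\frac{Y_q-Y_{q-1}}{2\lambda}.$$

Also, $\frac1Q\sum_q p_m^{(q)}=\hat x+y_m^{(Q)}/(\lambda Q)$. Apply Jensen's inequality, and then use the subgradients of Assumption 3 at $\hat x$:

$$\frac1Q\sum_q\mathcal A_q\ge F(\hat x)+\frac{\operatorname{avg}_m\langle s_m-\bar s,y_m^{(Q)}\rangle}{\lambda Q}+\frac{Y_Q}{2\lambda Q}\ge F(\hat x)+\frac{Y_Q-2\zeta\sqrt{Y_Q}}{2\lambda Q}.$$

The last numerator is at least $-\zeta^2$. ∎

**Lemma 2.** *Let $\pi$ be a uniform permutation and $s\le\lceil M/2\rceil$. Let $z$ be a square-integrable random vector such that, given $z$ and $\pi_1,\dots,\pi_{s-1}$, the index $\pi_s$ is uniform on the unvisited clients. Put $b_m=\mathbb E[z\mid\pi_s=m]-\mathbb Ez$. Then*

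$$\operatorname{avg}_m\|b_m\|^2\le\frac{\operatorname{Var}(z)}{M-1}.$$

*Proof.* The vectors $b_m$ are deterministic and sum to zero. Let $B=\operatorname{avg}_m\|b_m\|^2$. The unvisited set $U$ is uniform and has size at least $M/2$. By Cauchy–Schwarz and (4),

$$B=\mathbb E\langle b_{\pi_s},z-\mathbb Ez\rangle=\mathbb E\Big\langle\frac1{|U|}\sum_{m\in U}b_m,\ z-\mathbb Ez\Big\rangle\le\sqrt{\frac{B\operatorname{Var}(z)}{M-1}}.\qquad∎$$

For the current multipliers, let $f_m=F_m+\langle y_m,\cdot\rangle$ on $\mathcal X$ and $f_m=+\infty$ elsewhere.

**Lemma 3.** *Let $\delta\ge2tG^2/K$. Conditionally on the history before the call, the outputs of $\mathrm{Local}(m,z,t)$ satisfy*

- *(a)* $\ \mathbb E[f_m(p)+\|p-z\|^2/(2t)]\le f_m^t(z)+\delta$;
- *(b)* $\ \langle\mathbb Ee,z-w\rangle\ge f_m^t(z)-f_m^t(w)-\delta$ *for all* $w\in\mathbb R^d$;
- *(c)* $\ \mathbb E\|e\|^2\le2\|\nabla f_m^t(z)\|^2+4\delta/t$.

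*Proof.* Put $\omega(x)=\langle y_m,x\rangle+\|x-z\|^2/(2t)$ and

$$B_k=\min_{x\in\mathcal X}\Big\{\sum_{j\le k}j\langle g_j,x\rangle+W_k\omega(x)\Big\},\qquad B_0=0.$$

The function $\sum_{j<k}j\langle g_j,\cdot\rangle+W_k\omega$ is $(W_k/t)$-strongly convex. Its minimizer on $\mathcal X$ is $x_k$, where its value is at least $B_{k-1}+k\omega(x_k)$. Therefore

$$B_k\ge B_{k-1}+k\big[\omega(x_k)+\langle g_k,x_k\rangle\big]-\frac{tk^2}{2W_k}\|g_k\|^2.\tag{5}$$

The minimizer defining $B_K$ is $x^+=z-te$. Its optimality condition is $\langle\hat g+y_m-e,u-x^+\rangle\ge0$ for $u\in\mathcal X$, so

$$\frac{B_K}{W_K}=\langle\hat g+y_m,x^+\rangle+\frac t2\|e\|^2\le\langle\hat g+y_m,u\rangle+\langle e,z-u\rangle-\frac t2\|e\|^2.$$

Sum (5), divide by $W_K$, and take expectations for a fixed $u$. Since $k^2\le2W_k$, the terms in $\|g_k\|^2$ contribute at most $tKG^2/W_K\le\delta$. Moreover, $\mathbb E\langle g_k,x_k-u\rangle\ge\mathbb EF_m(x_k)-F_m(u)$. Let $A$ denote the left side of (a). Jensen's inequality now gives

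$$A\le f_m(u)+\langle\mathbb Ee,z-u\rangle-\frac t2\mathbb E\|e\|^2+\delta.$$

For any $w$ we have $\langle\mathbb Ee,w-u\rangle\le\frac t2\|\mathbb Ee\|^2+\|w-u\|^2/(2t)$. Minimizing over $u$ yields

$$f_m^t(z)\le A\le f_m^t(w)+\langle\mathbb Ee,z-w\rangle-\frac t2\operatorname{Var}(e)+\delta.$$

This proves (b), and the choice $w=z$ proves (a). The choice $w=z+t(\mathbb Ee-\nabla f_m^t(z))$, together with smoothness, gives $\mathbb E\|e-\nabla f_m^t(z)\|^2\le2\delta/t$. This implies (c). ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Arbitrary order

#### B.1.1 Finding the recursion

Number all queries $i=1,\dots,N$, where $N=MKR$. Let $x_i$ and $g_i$ be the query points and answers, with $x_0=x^{(0)}$ and $g_0=0$. If query $i$ goes to client $m$ in round $q$, put

$$v_i=y_m^{(q-1)}+\lambda(x_i-\bar p^{(q-1)}).$$

**Lemma 4.** *Algorithm 1 satisfies*

$$\sum_{i=1}^N\langle g_i+v_i,x_i-x^*\rangle\le\frac{\|x^{(0)}-x^*\|^2}{2\eta}+\frac\eta2\sum_{i=1}^N\|g_i\|^2.$$

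*Proof.* Set $x_{N+1}=\Pi(x_N-\eta g_N)$ and $v_{N+1}=0$. For $1\le i\le N+1$, the optimality condition of the projection is

$$\langle x_i-x_{i-1}+\eta(g_{i-1}+v_i),\ x_i-x^*\rangle\le0.$$

Equivalently,

$$\langle g_{i-1}+v_i,x_i-x^*\rangle\le\frac{\|x_{i-1}-x^*\|^2-\|x_i-x^*\|^2-\|x_i-x_{i-1}\|^2}{2\eta}.$$

Add the inequality $\langle g_{i-1},x_{i-1}-x_i\rangle\le\frac\eta2\|g_{i-1}\|^2+\|x_i-x_{i-1}\|^2/(2\eta)$ and sum over $i$. ∎

#### B.1.2 Proof of the arbitrary-order case of Theorem 1

Take expectations in Lemma 4. By Assumption 2, we may replace $\langle g_i,x_i-x^*\rangle$ by $F_m(x_i)-F_m(x^*)$, where $m$ is the client queried. The function

$$x\mapsto F_m(x)-F_m(x^*)+\langle y_m^{(q-1)}+\lambda(x-\bar p^{(q-1)}),\ x-x^*\rangle$$

is convex, so its mean over a visit is at least its value at $p_m^{(q)}$. Since the multipliers sum to zero, the average of these values over $m$ equals

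$$\mathcal A_q-F(x^*)+\frac\lambda2\operatorname{avg}_m\|p_m^{(q)}-\bar p^{(q)}\|^2+\lambda\langle\bar p^{(q)}-\bar p^{(q-1)},\ \bar p^{(q)}-x^*\rangle.$$

The third term is nonnegative. The last is at least $\frac\lambda2(\|\bar p^{(q)}-x^*\|^2-\|\bar p^{(q-1)}-x^*\|^2)$, which telescopes. Thus

$$\frac1R\sum_{q=1}^R\mathbb E\mathcal A_q-F(x^*)\le\frac{D^2}{2\eta N}+\frac{\eta G^2}2+\frac{\lambda D^2}{2R}.$$

Lemma 1 completes the proof. ∎

### B.2 Shuffled order

Put $H_t=\operatorname{avg}_m f_m^t$ and $\delta=2G^2/(\lambda K)$. Lemma 3 holds with this $\delta$ for every $t\le1/\lambda$.

The next two lemmas concern one call of $\mathrm{Pass}(a,\gamma,t)$ with $t\le1/\lambda$. Their expectations are conditional on the history before that round. Write

$$\nu_s=\mathbb Ez_s,\qquad V_s=\operatorname{Var}(z_s),\qquad b_{s,m}=\mathbb E[z_s\mid\pi_s=m]-\nu_s,\qquad \Gamma=\frac1n\sum_{s=1}^n\mathbb E\|e_s\|^2.$$

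#### B.2.1 Bounding the client drift

**Lemma 5.** *Each of $V_1,\dots,V_n$ and $\operatorname{Var}(\bar z)$ is at most $4\gamma n(\delta+\gamma\Gamma)$.*

*Proof.* We have $V_1=0$ and

$$V_{s+1}\le V_s-2\gamma\,\mathbb E\langle e_s,z_s-\nu_s\rangle+\gamma^2\mathbb E\|e_s\|^2.$$

Let $w=\nu_s+b_{s,\pi_s}=\mathbb E[z_s\mid\pi_s]$. Lemma 3(b), followed by Jensen's inequality given $\pi_s$, shows that

$$\mathbb E\langle e_s,z_s-w\rangle\ge\mathbb E\big[f_{\pi_s}^t(z_s)-f_{\pi_s}^t(w)\big]-\delta\ge-\delta.$$

Young's inequality and Lemma 2 give

$$-2\gamma\,\mathbb E\langle e_s,b_{s,\pi_s}\rangle\le\gamma^2\mathbb E\|e_s\|^2+\frac{V_s}{M-1}.$$

Combining the three displays,

$$V_{s+1}\le\Big(1+\frac1{M-1}\Big)V_s+2\gamma\delta+2\gamma^2\mathbb E\|e_s\|^2.$$

Since $n-1\le(M-1)/2$, the accumulated factor is at most $\sqrt e<2$. This bounds each $V_s$. Finally, $\operatorname{Var}(\bar z)\le\frac1n\sum_sV_s$ by convexity. ∎

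#### B.2.2 Finding the recursion

The next lemma pays for the drift by slightly increasing the envelope parameter.

**Lemma 6.** *If $t\ge40\gamma$, then for every $u$ determined before the round,*

$$H_{t+80\gamma}(\mathbb E\bar z)+\frac{\operatorname{Var}(\bar z)}{\gamma n}\le H_t(u)+\frac{\|a-u\|^2-\mathbb E\|z_{n+1}-u\|^2}{2\gamma n}+6\delta.$$

*Proof.* Let $S=\frac1n\sum_s\mathbb Ef_{\pi_s}^t(z_s)$. Expand $\|z_{s+1}-u\|^2$, apply Lemma 3(b), and sum over $s$. Since $\mathbb Ef_{\pi_s}^t(u)=H_t(u)$, we obtain

$$S\le H_t(u)+\frac{\|a-u\|^2-\mathbb E\|z_{n+1}-u\|^2}{2\gamma n}+\frac{\gamma\Gamma}2+\delta.\tag{6}$$

To bound $S$ from below, put $\tau=40\gamma\le t$. By (3) and Lemma 3(c),

$$\mathbb Ef_{\pi_s}^t(z_s)\ge\mathbb Ef_{\pi_s}^{t+\tau}(z_s)+5\gamma\,\mathbb E\|e_s\|^2-\frac\delta2.$$

By Jensen's inequality given $\pi_s$, then (2) and Lemma 2,

$$\mathbb Ef_{\pi_s}^{t+\tau}(z_s)\ge\operatorname{avg}_m f_m^{t+\tau}(\nu_s+b_{s,m})\ge H_{t+2\tau}(\nu_s)-\frac{V_s}{2\tau(M-1)}.$$

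Since $n\le M-1$, Lemma 5 bounds the last fraction by $(\delta+\gamma\Gamma)/20$. Averaging over $s$ and using convexity gives

$$S\ge H_{t+80\gamma}(\mathbb E\bar z)+5\gamma\Gamma-\frac\delta2-\frac{\delta+\gamma\Gamma}{20}.\tag{7}$$

Combine (6) and (7), and add $\operatorname{Var}(\bar z)/(\gamma n)\le4(\delta+\gamma\Gamma)$. The coefficient of $\gamma\Gamma$ on the right is $\frac12-5+\frac1{20}+4<0$. The coefficient of $\delta$ is $1+\frac12+\frac1{20}+4<6$. ∎

#### B.2.3 Proof of the shuffled-order case of Theorem 1

Condition on the start of stage $q$. Let $a$ and $a'$ be the values of the variable $a$ before and after this stage. The parameters satisfy

$$t_{j+1}=t_j+80\gamma_j,\qquad 40\gamma_j\le t_j\le1/\lambda.$$

Let $u_j$ be the conditional mean of $\bar z_j$ given the history before pass $j$. Define

$$\Psi_j=\mathbb E\Big[H_{t_{j+1}}(u_j)+\frac{\|\bar z_j-u_j\|^2}{\gamma_jn}\Big].$$

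Apply Lemma 6 to pass $0$ with $u=x^*$. Since $H_{t_0}(x^*)\le\operatorname{avg}_m f_m(x^*)=F(x^*)$,

$$\Psi_0\le F(x^*)+\frac{100\lambda}n\big(\|a-x^*\|^2-\mathbb E\|a'-x^*\|^2\big)+6\delta.$$

For $j\ge1$, apply Lemma 6 with $u=u_{j-1}$. Pass $j$ starts at $\bar z_{j-1}$ and $2\gamma_j=\gamma_{j-1}$, so

$$\Psi_j\le\Psi_{j-1}+6\delta.$$

Let $J=\ell-2$. Then $2^{J+1}\ge n$, so $1/(\gamma_Jn)\ge\lambda/2$. Use the smoothness of $H_{1/\lambda}$ at $u_J$, where the linear term has conditional mean zero:

$$\mathbb EH_{1/\lambda}(\bar z_J)\le\mathbb E\Big[H_{1/\lambda}(u_J)+\frac\lambda2\|\bar z_J-u_J\|^2\Big]\le\Psi_J.$$

The mean $\bar p^{(q)}$ minimizes $w\mapsto\operatorname{avg}_m\|p_m^{(q)}-w\|^2$. Hence Lemma 3(a) gives $\mathbb E\mathcal A_q\le\mathbb EH_{1/\lambda}(\bar z_J)+\delta$. Altogether,

$$\mathbb E\mathcal A_q-F(x^*)\le\frac{100\lambda}n\big(\|a-x^*\|^2-\mathbb E\|a'-x^*\|^2\big)+6\ell\delta.$$

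Take full expectations and sum over the stages. The claim follows from $n\ge M/2$ and Lemma 1. ∎

### B.3 Tuning the parameters

*General convex case.* For Algorithm 1, take $\eta=D/(G\sqrt{MKR})$ and $\lambda=\zeta/D$. For Algorithm 2, take

$$\lambda^2=\frac{MQ}{200D^2}\Big(\frac{\zeta^2}{2Q}+\frac{12\ell G^2}K\Big).$$

Its bound is then at most $20\zeta D/(\sqrt MQ)+98GD\sqrt{\ell/(MKQ)}$. Since $Q\ge R/(2\ell)$, this is at most $140\,\ell D\rho_{\rm shf}$.

*Strongly convex case.* Write the preceding guarantee for $r$ rounds as $D\beta(r)$. It holds for $r\ge r_0$, where $r_0=1$ for Algorithm 1 and $r_0=\ell$ for Algorithm 2. Note that $\beta(2r)\le\beta(r)\le2\beta(2r)$.

The bounds of Theorem 1 are affine in the squared initial distance. They therefore also hold for a random start with $\mathbb E\|x^{(0)}-x^*\|^2\le D^2$. If the start has expected error at most $\varepsilon$, we may take $D^2=2\varepsilon/\mu$. A restart of $r$ rounds then has expected error at most

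$$\beta(r)\sqrt{2\varepsilon/\mu}\le\varepsilon/8+4\beta(r)^2/\mu.$$

The initial error is at most $2G^2/\mu$. First run $I=\lfloor R/(2r_0)\rfloor$ restarts of $r_0$ rounds. This leaves error at most $8^{-I}\cdot2G^2/\mu+5\beta(r_0)^2/\mu$.

Next run restarts of $2^jr_0$ rounds for $j=1,\dots,J$, where $J\ge0$ is maximal subject to a total of at most $R/2$ rounds. Then $2^Jr_0>R/8$ and $\beta(2^jr_0)^2\le4^{J-j}\beta(2^Jr_0)^2$. Unrolling the recursion gives error $O(\beta(R)^2/\mu+8^{-I}G^2/\mu)$, as claimed. ∎

## C Proof of Theorem 2

### C.1 Hidden directions

Let $\mathcal X$ be the ball of radius $D$ about $x^{(0)}=0$. Each instance uses a uniformly random orthonormal family of $T'$ vectors. The oracle returns the subgradient of minimum norm.

We first run the method against *truncated* functions, which use only some of these vectors. Suppose that a query or output $x$ is computed before a vector $v$ has been used. Given the used vectors, the order and the method's random seed, $v$ is uniform on the unit sphere of a subspace of dimension at least $d-T'$. Hence, for $c>0$,

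$$\Pr\big(|\langle v,x\rangle|\ge c/2\big)\le\frac{4D^2}{c^2(d-T')}.$$

For large $d$, a union bound shows that all such inner products are below $c/2$ in absolute value with probability at least $1/2$. Call this event $\mathcal E$.

We check below that, on $\mathcal E$, the true and truncated functions agree near every query. The two runs then coincide by induction. Averaging over the family gives a fixed hard instance.

### C.2 The term in $G$

Suppose that the queries fall into $N$ batches, each depending only on the answers to earlier batches. We may take $N=MKR$ for sequential methods and $N=KR$ for parallel methods. Put $T=N+1$, $a=D/\sqrt T$ and $c=a/(4T)$. Give every client the function

$$F_m(x)=G\max_{1\le j\le T}\big(\langle v_j,x\rangle-jc\big).$$

In batch $i$, truncate the maximum to $j\le i$. On $\mathcal E$, term $i$ strictly exceeds every omitted term, so the two functions agree near the query.

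The vector $v_T$ is never used. On $\mathcal E$, the output therefore has value at least $-G(T+\frac12)c\ge-Ga/2$. Since $F(-a\sum_jv_j)\le-Ga$, the expected error is at least $GD/(4\sqrt{N+1})$.

### C.3 The term in $\zeta$

We form $P$ pairs of groups of clients.

- For a fixed order, let $P=1$. The groups are the first $\lfloor M/2\rfloor$ and the next $\lfloor M/2\rfloor$ clients.
- For a shuffled order, let $P=\lfloor M/2\rfloor$. Each group is a single client.

A leftover client gets the zero function. Call the consecutive visits to one group within a round a *turn*. Each pair has $2R$ turns.

Put $T=2R+1$, $a=D/\sqrt{PT}$ and $c=a/(4T)$. Each pair has its own vectors $v_1,\dots,v_T$ and its own links

$$h_j(x)=\max\{0,\ u_{j-1}-u_j-c\},\qquad u_0=a,\quad u_j=\langle v_j,x\rangle.$$

Clients in the first group of the pair get $\frac\zeta{\sqrt T}\sum_{j\text{ odd}}h_j$. Those in the second get $\frac\zeta{\sqrt T}\sum_{j\text{ even}}h_j$. Links of equal parity use disjoint vectors, so these functions are $\zeta$-Lipschitz, and Assumptions 2 and 3 hold. All links vanish at $a$ times the sum of all $PT$ vectors. This point lies in $\mathcal X$, so $\min_{\mathcal X}F=0$.

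In turn $i$ of a pair, truncate to the links $j\le i$. An omitted link $j>i$ of the current group involves $v_{j-1}$ and $v_j$. Earlier turns of the pair used only indices at most $i-1$, and the current turn uses only indices at most $j-2$. Neither vector has been used, so on $\mathcal E$ this link vanishes near the query.

The vector $v_T$ of each pair is never used. On $\mathcal E$, the output therefore satisfies $\sum_jh_j\ge a-u_T-Tc\ge a/2$ for every pair. The expected error is at least

$$\frac12\cdot\frac{\lfloor M/2\rfloor}M\cdot\frac\zeta{\sqrt T}\cdot\frac a2\ \ge\ \frac{\zeta D}{36R\sqrt P}.$$

A parallel method can be simulated in a fixed order, so the case $P=1$ applies to it too. Taking the larger of the bounds in C.2 and C.3 proves the general convex claims.

### C.4 Strongly convex case

Take the instances above with parameters $(G/2,\zeta/2,D)$. They force error at least $c_0D\rho$ for an absolute constant $c_0\le1/4$. Choose $D=c_0\rho/\mu$ and add $\frac\mu2\|x\|^2$ to every client. Since $\mu D\le G/2$, the assumptions hold with parameters $(G,\zeta)$.

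A method with error $\varepsilon$ on the new instances gives a method with error at most $\varepsilon+\mu D^2/2$ on the old ones. Hence $\varepsilon\ge c_0^2\rho^2/(2\mu)$. ∎
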